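\documentclass[amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Exact error exponents of regular low-density parity-check codes on the erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the error exponent of random regular low-density parity-check codes under maximum-likelihood decoding on the binary erasure channel, for all bit and check degrees $3\le\ell<k$ and all erasure probabilities. The exponent is explicit, and it is the same for a typical code and for the average over Gallager's expurgated ensemble. On an explicit interval below the decoding threshold it is given by the cavity formula of Mora and Rivoire, and on this interval no locally tree-like sequence of codes with the same degrees has a larger exponent. The interval can be shorter than they conjectured, as happens for $(k,\ell)=(6,3)$. At lower noise, including the region where the cavity equations have no solution, the exponent is determined by the weight enumerator.
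\end{abstract}

\maketitle

\section{Introduction}

A code of finite length fails from time to time even below its decoding threshold. Its reliability is measured by the {\it error exponent}, the rate at which the probability of failure decays with the length. For random linear codes this exponent is classical~\cite{Gallager68,BargForney}. For low-density parity-check (LDPC) codes of fixed degrees, the question goes back to their invention~\cite{Gallager63}.

The rigorous results have been bounds. Lower bounds on the maximum-likelihood (ML) exponent follow from the average weight enumerator~\cite{Gallager63,MillerBurshtein,BurshteinMiller,PaoliniLiva}. Second moment estimates~\cite{Rathi,BarakBurshtein} give upper bounds that hold for a certain fraction of the codes. For iterative decoding on the binary erasure channel (BEC), bounds of these two kinds were found numerically to meet at small noise~\cite{GoldenbergBurshtein}. The ML threshold on the BEC is known~\cite{Maxwell}, but to our knowledge the exponent has not been determined up to this threshold for any regular ensemble with bit degree at least three.

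Statistical physics offers predictions~\cite{Skantzos,MoraRivoire}. On the BEC, Mora and Rivoire~\cite{MoraRivoire} found two solutions of the cavity equations for large deviations. They conjectured that the first, {\it entropic}, solution is exact for erasure probabilities between a value $p_e$ and the threshold $p_c$. The second, {\it energetic}, solution was proposed for $p<p_e$. It ceases to exist below a value $p_{\rm RS}$, and they left the low noise regime as an open problem.

We solve the problem here for regular codes on the BEC, for all degrees $3\le\ell<k$ and all $p$. The exponent is the smaller of two quantities: the cavity prediction, where it applies, and the contribution of a codeword of minimum weight. This proves the entropic formula near the threshold and identifies its exact range of validity. We also show that, in this range, random codes are optimal among locally tree-like codes.

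The main obstacle is that the state responsible for errors is metastable. At the relevant temperature, the moments of the number of compatible codewords are dominated by successful decoding, so they do not reveal the exponent. To bound the error probability from above, we therefore plant a wrong codeword and estimate a {\it negative} moment of the number of its competitors by interpolation. To bound it from below on a given code, we build a harmful erasure pattern by a local algorithm and compute the relative entropy of its output. The interpolation is in the tradition of~\cite{FranzLeone,Montanari05,Salez} and uses a form of the pinning argument of~\cite{Rank}. The algorithm draws on monotone couplings of random-cluster measures~\cite{HJL} and on the random-order formula for the entropy, which Austin and Podder~\cite{AustinPodder} proved under strong spatial mixing.

Section~\ref{sec:setup} gives the definitions and the results. Section~\ref{sec:bec} proves the two bounds and describes the phase diagram. Section~\ref{sec:bms} records a consequence for other channels at low noise. Four technical lemmas are proved in the appendices.

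\section{Error exponents and the large deviation potential}\label{sec:setup}

\subsection{Codes and channel}

Fix $3\le\ell<k$ and write
\[
n=k-1,\qquad L=\ell-1,\qquad R=1-\ell/k .
\]
A code $\C$ of the regular ensemble has $N$ bits with $\ell$ sockets each and $M=\ell N/k$ checks with $k$ sockets each. The sockets are matched uniformly at random, and the parity-check matrix counts edges modulo 2. A sequence of regular codes is {\it locally tree-like} if, for each $r$, the ball of radius $r$ around all but $o(N)$ of the bits is a tree. Logarithms and entropies $H$ are natural. ``With high probability'' (w.h.p.) refers to the choice of $\C$ as $N\to\infty$.

The BEC erases a set $\xi$ that contains each bit independently with probability $p\in(0,1)$. The {\it nullity} of a family of vectors is its size minus its rank. Let $D=D(\xi)$ be the nullity of the erased columns. We identify words with their supports, so that $\xi$ contains $2^D$ codewords. The ML decoder errs with probability $1-2^{-D}$. Its block error probability is thus within a factor 2 of
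\[
P_\C(p)=\P_\xi[D\ge1].
\]

\subsection{Weight enumerator}

Let $\N(d)$ be the number of codewords of weight $d$, and let $\Gamma_j(y)=\frac12[(1+y)^j+(1-y)^j]$. Then
\begin{equation}\label{eq:Sigma}
\E\N(d)=\binom Nd\binom{\ell N}{\ell d}^{-1}[y^{\ell d}]\,\Gamma_k(y)^M\le e^{N\Sigma(d/N)+o(N)},\qquad
\Sigma(\omega)=-LH(\omega)+\inf_{y>0}\Big[\frac\ell k\ln\Gamma_k(y)-\ell\omega\ln y\Big].
\end{equation}
As we check below, $\Sigma$ has a unique zero $\delta_m$ in $(0,1/2)$. We use Gallager's bound in the following form~\cite{Gallager63,MillerBurshtein,BurshteinMiller}: for $\ell\ge3$, w.h.p.\ the minimum distance is at least $(\delta_m-o(1))N$.

The plain ensemble average of $P_\C$ decays only polynomially, because of rare codes of small distance. An {\it expurgated ensemble} is obtained by conditioning on events $\mathcal X_N$, of probability bounded away from zero, on which the minimum distance is at least $(\delta_m-o(1))N$. Discarding the half of the codes with smallest distance, as in~\cite{Gallager63,MoraRivoire}, is an example.

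\subsection{Results}

The {\it energetic exponent} is
\begin{equation}\label{eq:Ee}
E_e(p)=-\max_{\delta_m\le\omega\le1/2}\,[\Sigma(\omega)+\omega\ln p].
\end{equation}
To define the entropic exponent, consider
\begin{equation}\label{eq:Delta}
\Delta(w)=k(w-1)(w^n-1)-\ell\,[w^k-1-k(w-1)]=\sum_{j=2}^k(j-\ell)\binom kj(w-1)^j .
\end{equation}
The coefficients change sign once. Hence $\Delta$ has a unique root $w_c>1$, and for $w>1$ it has the sign of $w-w_c$. With $z=1/w_c$, the {\it entropic exponent} $E_s(p)$ is given parametrically, for $0\le a\le1$, by
\begin{equation}\label{eq:Es}
\begin{split}
p&=\frac{1-z}{1+az}\left(\frac{1+az^{n}}{1-z^{n}}\right)^{L},\\
E_s&=\ln(1+az)-R\ln(1+a)-L\ln(1+az^n)+\Big(L-\frac\ell k\Big)\ln(1+az^k).
\end{split}
\end{equation}
Here $p$ is strictly decreasing in $a$ (Lemma~\ref{lem:const}). We call $p_c$ its value at $a=0$ and $p_e$ its value at $a=1$.

\begin{theorem}\label{th:main}
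Let $3\le\ell<k$ and $0<p<1$, and set
\begin{equation}\label{eq:main}
E(p)=\begin{cases}
E_e(p)&\text{if }p\le p_e,\\
\min\{E_s(p),\,-\delta_m\ln p\}&\text{if }p_e<p<p_c,\\
0&\text{if }p\ge p_c.
\end{cases}
\end{equation}
Then $-N^{-1}\ln P_\C(p)\to E(p)$ in probability. Moreover $-N^{-1}\ln\E[P_\C(p)\,|\,\mathcal X_N]\to E(p)$ for every expurgated ensemble.
\end{theorem}

\begin{theorem}\label{th:opt}
Let $3\le\ell<k$ and $p_e<p<p_c$, and suppose that $E_s(p)\le-\delta_m\ln p$. Then every locally tree-like sequence $\C_N$ of regular codes with these degrees satisfies
\[
\limsup_{N\to\infty}\,-N^{-1}\ln P_{\C_N}(p)\le E_s(p)=E(p).
\]
\end{theorem}

\subsection{The potential}

Let $q\in[1,2]$ and $a=q-1$. For $0<t\le p^{-1/\ell}$ put $\eta=pt^L$ and
\begin{equation}\label{eq:phi}
\phi(q,t)=\frac\ell k\ln\frac{(1+a\eta)^k+a(1-\eta)^k}{q}-L\ln(1+a\eta t),\qquad
\nu(q,t)=\frac{q\eta t}{1+a\eta t}.
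\end{equation}
As $t$ varies, $\nu$ increases from 0 to 1. Define also
\[
w=\frac{1+a\eta}{1-\eta},\qquad g(\eta)=\frac{w^n-1}{w^n+a},\qquad
p_q(w)=\frac{\eta}{g(\eta)^L}=\frac{w-1}{w+a}\left(\frac{w^n+a}{w^n-1}\right)^L .
\]
We call $t$ a {\it fixed point} if $t=g(\eta)$, that is, if $p_q(w)=p$. This is the entropic cavity equation of~\cite{MoraRivoire}, with $q=2^x$ and with their cavity field equal to $1-1/w$. At a fixed point, $\phi$ is their potential $\phi_s(x)$.

Differentiation gives
\[
\partial_t\phi=\ell a\,\frac{d\eta}{dt}\left[\frac{g}{1+a\eta g}-\frac{t}{1+a\eta t}\right].
\]
For $q>1$, therefore, $\partial_t\phi$ has the sign of $g-t$, which is the sign of $p-p_q(w)$.

With $w=e^u$ and $h(u)=q\sinh u+(1-a)(\cosh u-1)$, we have
\begin{equation}\label{eq:dp}
\frac{d\ln p_q}{du}=\frac q{h(u)}\Big(1-\frac L{\mathcal R_a(u)}\Big),\qquad
\mathcal R_a(u)=\frac{h(nu)}{n\,h(u)}=\frac{(w^n-1)(w^n+a)}{nw^{n-1}(w-1)(w+a)} .
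\end{equation}
The Taylor coefficients of $h$ are nonnegative, so $uh'/h$ is strictly increasing and $\mathcal R_a$ increases strictly from 1 to $\infty$. Thus $p_q$ decreases from $\infty$ to a minimum at some $w_d(q)$, and then increases to 1.

If $p\ge\min p_q$, there are two fixed points $t_-(q)\le t_+(q)<1$, with values $w_\pm(q)$ of $w$. They coincide when $p=\min p_q$. The potential decreases up to $t_-$, increases up to $t_+$, and decreases afterwards. At fixed $\eta$, the ratio $g/(1-g)=[(1+q\eta/(1-\eta))^n-1]/q$ increases with $q$, so $\min p_q$ is strictly decreasing in $q$. We set $p_{\rm RS}=\min p_2$.

At a fixed point,
\[
1+a\eta t=\frac{q(w^k+a)}{(w+a)(w^n+a)},\qquad \nu=\frac{(w-1)(w^n-1)}{w^k+a},
\]
and differentiating \eqref{eq:phi} at fixed $\eta$ gives
\begin{equation}\label{eq:s}
p\,\partial_p\phi=\frac{a\nu}q,\qquad
s:=q\,\partial_q\phi=\frac\ell k\,\frac{k(w-1)w^n-w^k+1}{w^k+a}-L\nu
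=\nu-\frac\ell k\,\frac{w^k-1-k(w-1)}{w^k+a}=\frac{\Delta(w)}{k(w^k+a)} .
\end{equation}
So the entropy $s$ vanishes at $w=w_c$, whatever the value of $q$. Equations~\eqref{eq:Es} say that $p=p_q(w_c)$ and that $E_s=-\phi$ at this fixed point. By \eqref{eq:s}, $dE_s/d\ln p=-a\nu/q$. Since $E_s(p_c)=0$, we have $E_s>0$ on $[p_e,p_c)$.

The value $q=2$ describes the weight enumerator. The infimum in \eqref{eq:Sigma} is reached at $y=(w-1)/(w+1)$ when $\omega=(w-1)(w^n-1)/[2(w^k+1)]$, and this $\omega$ increases from 0 to $1/2$ with $w$. Substitution gives
\begin{equation}\label{eq:q2}
\Sigma'(\omega)=-\ln p_2(w),\qquad\text{and}\qquad
\Sigma(\omega)+\omega\ln p=\phi(2,t),\quad\omega=\nu/2,\quad y=\eta\quad\text{at a fixed point}.
\end{equation}
Hence $\Sigma$ first decreases from $\Sigma(0)=0$ and then increases to $\Sigma(1/2)=R\ln2$, which justifies the definition of $\delta_m$. Since $y^k\Gamma_k(1/y)\le\Gamma_k(y)$ for $y\le1$, we also have $\Sigma(1-\omega)\le\Sigma(\omega)\le R\ln2$ for $\omega\le1/2$.

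The point $w_c$ is on the branch $w_+$, except possibly in one corner of the parameter space. Call $(k,\ell,q)$ {\it exceptional} if $\ell=3$, $k\ge12$ and $q>1.8$.

\begin{lemma}[Appendix~\ref{app:const}]\label{lem:const}
(i) If $(k,\ell,q)$ is not exceptional, then $w_c>w_d(q)$.
(ii) $p_q(w_c)$ is strictly decreasing in $q\in[1,2]$.
(iii) If $(k,\ell,q)$ is exceptional, then $E_s(p)>-\delta_m\ln p$ at $p=p_q(w_c)$, and $E_e(p)=-\delta_m\ln p$ for all $p\le p_e$.
\end{lemma}

\section{LDPC codes over the BEC}\label{sec:bec}

\subsection{Planting and interpolation}

Fix a word $\bx$ of weight $d=\omega N$, and call {\it marked} the $\ell d$ check sockets matched to it. The marked set is uniform. The word is a codeword exactly when this set is {\it even}, meaning that it meets every check an even number of times.

Attach to each check socket the unit vector of its check. Given the marked set, the columns of the matrix are obtained by splitting the marked sockets uniformly into groups of $\ell$, doing the same independently for the unmarked sockets, and summing each group. We write $\E^*$ for the expectation over $(\C,\xi)$ given that $\bx$ is a codeword and $\bx\subset\xi$.

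The following lemma replaces groups by single sockets, which decouples the checks.

\begin{lemma}[Appendix~\ref{app:interp}]\label{lem:interp}
Take any list of $\ell I$ vectors in a vector space over $\mathbb F_2$, and let $p\in[0,1]$. Split the list uniformly into $I$ groups of size $\ell$, keep each group independently with probability $p$, and let $D_p$ be the nullity of the sums of the kept groups. Let $D'_\eta$ be the nullity obtained by keeping each single vector independently with probability $\eta$. Then, uniformly in the vectors and the parameters:

(a) for $b\in[1/2,1]$ and $t\ge0$ with $pt^\ell\le1$,
\[
\ln\E\, b^{D_p}\le\ln\E\, b^{D'_{pt^L}}-LI\ln[1-(1-b)pt^\ell]+o(I);
\]

(b) $\displaystyle\ \E D_p\le\max_{0\le t\le1}\big\{\E D'_{pt^L}-LIpt^\ell\big\}+o(I)$.
\end{lemma}

\subsection{Average error exponent}

\begin{proposition}\label{prop:upper}
In every expurgated ensemble, $\E[P_\C(p)\,|\,\mathcal X_N]\le e^{-NE(p)+o(N)}$.
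\end{proposition}

\begin{proof}
If $D\ge1$, then $\xi$ contains $2^D-1\ge2^{D-1}$ nonzero codewords. For any numbers $b_d\in[1/2,1]$ it follows that
\begin{equation}\label{eq:sum}
\E[P_\C(p);\mathcal X_N]\le2\sum_{d\ge(\delta_m-o(1))N}T_d(b_d),\qquad T_d(b)=\E\N(d)\;p^d\;\E^*b^D .
\end{equation}
We claim that, uniformly,
\begin{align}
N^{-1}\ln T_d(1)&\le\Sigma(\omega)+\omega\ln p+o(1),\label{eq:A}\\
N^{-1}\ln T_d(q/2)&\le\phi(q,t)+o(1)\qquad\text{if }\omega=\nu(q,t)/2,\label{eq:B}\\
N^{-1}\ln T_d(q/2)&\le\phi(q,1)+o(1)\qquad\text{if }\omega\ge1/2.\label{eq:C}
\end{align}
The first bound is \eqref{eq:Sigma}. For the others, put $b=q/2$ and $\bar b=1-b$.

{\it Proof of \eqref{eq:B}.} Let $B$ be the set of checks with a marked socket. Then $D\ge d-|B|+\tilde D$, where $\tilde D$ is the nullity of the erased unmarked columns after deleting the rows in $B$. Apply Lemma~\ref{lem:interp}(a) to $\tilde D$, with $I=N-d$. Once single sockets are kept with probability $\eta=pt^L$, the checks contribute independent factors:
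\begin{itemize}
\item a check with $j\ge2$ marked sockets gives $b^{-1}(1-\bar b\eta)^{k-j}$, including its share of $b^{-|B|}$;
\item a check with none gives $\E\,b^{(J-1)_+}=b^{-1}[(1-\bar b\eta)^k-\bar b(1-\eta)^k]$, where $J$ is binomial with parameters $k,\eta$.
\end{itemize}
Give each marked socket the weight $y=b\eta$. The sum over even marked sets of size $\ell d$ is then at most $y^{-\ell d}\mathcal Z^M$, where
\[
\mathcal Z=\frac1b\left[\frac{(1-\bar b\eta+y)^k+(1-\bar b\eta-y)^k}2-\bar b(1-\eta)^k\right]=\frac{(1+a\eta)^k+a(1-\eta)^k}q .
\]
Up to $o(1)$, we obtain
\[
\begin{split}
N^{-1}\ln T_d(b)&\le-LH(\omega)+\omega\ln(pb)-\ell\omega\ln(b\eta)-L(1-\omega)\ln(1-\bar b\eta t)+\frac\ell k\ln\mathcal Z\\
&=L\Big[\omega\ln\frac{\omega}{b\eta t}+(1-\omega)\ln\frac{1-\omega}{1-\bar b\eta t}\Big]+\frac\ell k\ln\mathcal Z .
\end{split}
\]
For $\omega=\nu/2$ both ratios equal $1/(1+a\eta t)$, which gives \eqref{eq:B}.

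{\it Proof of \eqref{eq:C}.} Since $D\ge|\xi|-M$, we have $\E^*b^D\le b^{d-M}(1-\bar bp)^{N-d}$. Now use $\Sigma\le R\ln2$, the inequality $pb\le1-\bar bp$, and the inequality of arithmetic and geometric means. The exponent is at most
\[
R\ln2+\tfrac12\ln[pb(1-\bar bp)]-\frac\ell k\ln b\le\ln(1+ap)-\frac\ell k\ln q\le\phi(q,1).
\]

{\it Choice of $b_d$.} For $p\ge p_c$ there is nothing to prove. For $p\le p_e$ we use \eqref{eq:A} throughout; the weights above $1/2$ contribute no more than $\omega=1/2$.

Let $p_e<p<p_c$, and let $q_*\in(1,2)$ solve $p_{q_*}(w_c)=p$. Fixed points exist for $q$ in an interval $[q_0,2]$ containing $q_*$. We claim that for some $q_1\in[q_0,q_*]$ with $q_1>1$,
\begin{equation}\label{eq:cover}
\phi(q,t_-(q))\le-E_s\quad\text{for }q_1\le q\le2,\qquad\qquad\phi(q_1,t)\le-E_s\quad\text{for }t\ge t_-(q_1).
\end{equation}
For $q>q_*$, Lemma~\ref{lem:const}(ii) gives $w_-(q)<w_c<w_+(q)$. By \eqref{eq:s}, $\phi(q,t_-(q))$ therefore decreases on $[q_*,2]$. If $w_c=w_+(q_*)$, the claim holds with $q_1=q_*$.

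Otherwise $w_c=w_-(q_*)<w_+(q_*)$. For $q_0\le q<q_*$ we have $w_c\notin[w_-(q),w_+(q)]$, so $w_-(q)>w_c$ by continuity. Thus $\phi(q,t_-(q))$ increases on $[q_0,q_*]$, up to the value $-E_s<0$. As $\phi(1,\cdot)=0$, this forces $q_0>1$. The two fixed points then merge at $q_0$, so $\phi(q_0,\cdot)$ is decreasing, and the claim holds with $q_1=q_0$.

Write $\omega(q)=\nu(q,t_-(q))/2$. Every weight in \eqref{eq:sum} falls in one of three classes.
\begin{itemize}
\item If $\omega\ge\omega(q_1)$, use \eqref{eq:B} or \eqref{eq:C} with $q=q_1$. By \eqref{eq:cover} the exponent is at most $-E_s$.
\item If $\omega(2)\le\omega\le\omega(q_1)$, then $\omega=\omega(q)$ for some $q\in[q_1,2]$. Using \eqref{eq:B} with this $q$ gives the same bound.
\item If $\omega\le\omega(2)$, use \eqref{eq:A}. By \eqref{eq:q2} its right-hand side decreases on this range, so it is at most $\delta_m\ln p+o(1)$.
\end{itemize}
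Summing over $d$ completes the proof.
\end{proof}

\subsection{Typical error exponent}

We now give three lower bounds on the error probability of an individual code.

\subsubsection{Nearest codewords}

The first two bounds require that the codewords counted by $\Sigma$ be present in a typical code. Second moment results of this kind, with a confidence level below one and conditions to be checked for each ensemble, are due to Rathi~\cite{Rathi}; see also~\cite{BarakBurshtein}. We prove the form we need.

\begin{lemma}[Appendix~\ref{app:wef}]\label{lem:wef}
Let $\ell d$ be even and $d/N\to\omega\in(\delta_m,1/2)$. Then $\E\N(d)=e^{N\Sigma(\omega)+o(N)}$, and $\N(d)/\E\N(d)$ converges in distribution to an almost surely positive variable.
\end{lemma}

Take $\omega$ close to $\delta_m$. The event that one codeword of this weight is erased gives, w.h.p.,
\begin{equation}\label{eq:dmin}
P_\C(p)\ge p^{(\delta_m+o(1))N}.
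\end{equation}

\subsubsection{Energetic regime}

\begin{proposition}\label{prop:en}
Suppose that $p\ge p_{\rm RS}$, that $w=w_+(2)\le w_c$, and that the corresponding weight $\omega=\nu/2$ exceeds $\delta_m$. Then w.h.p.\ $N^{-1}\ln P_\C(p)\ge\Sigma(\omega)+\omega\ln p-o(1)$.
\end{proposition}

\begin{proof}
Take $d$ as in Lemma~\ref{lem:wef}. Let $\bar D$ be the average of $\E_\xi[D\,|\,\bx\subset\xi]$ over the codewords $\bx$ of weight $d$. By Jensen's inequality,
\[
P_\C(p)\ge\sum_{\bx}p^d\,\E_\xi[2^{-D}\,|\,\bx\subset\xi]\ge\N(d)\,p^d\,2^{-\bar D}.
\]
Also $\E[\N(d)\bar D]=\E\N(d)\cdot\E^*D$. By Lemma~\ref{lem:wef} and Markov's inequality, it suffices to show that $\E^*D=o(N)$.

Let $t=t_+(2)$ and $y=pt^L$. The numbers of marked sockets in the checks are independent with law $\binom kjy^j/\Gamma_k(y)$, $j$ even, conditioned on their sum. The conditioning event has probability $e^{-o(N)}$, so their empirical law converges to this law.

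Fix the marked set. Apply Lemma~\ref{lem:interp}(b) to the unmarked sockets, modulo the span of the marked columns. Then apply it, with retention probability 1, to the marked sockets, modulo the span of the kept unmarked sockets. In each step the conditional mean nullity has bounded differences in the conditioned variables and is $O(N)$-Lipschitz in the parameter being optimized. The maximum and the expectation can therefore be exchanged at a cost $o(N)$. This gives
\[
\frac{\E^*D}N\le\max_{t_0,t_1\in[0,1]}\Phi+o(1),\qquad
\Phi=\frac\ell k\,\E(J-1)_+-L\,[(1-\omega)pt_0^\ell+\omega t_1^\ell].
\]
Here $J$ counts the kept sockets of a check, when unmarked sockets are kept with probability $pt_0^L=:y\theta_0$ and marked ones with probability $t_1^L=:\theta_1$. Since $\omega/(1-\omega)=pt^\ell$ and $\E(J-1)_+=\E J-1+\P[J=0]$,
\begin{equation}\label{eq:Phi}
\Phi=\frac{\ell}{2k\Gamma_k(y)}\,[\chi_+(x_+)+\chi_-(x_-)]-L\omega\,\big(\theta_0^{\ell/L}+\theta_1^{\ell/L}\big),
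\end{equation}
where
\[
x_+=-y(\theta_0+\theta_1),\qquad x_-=y(\theta_1-\theta_0),\qquad\chi_\pm(x)=(1\pm y+x)^k-(1\pm y)^k-kx(1\pm y)^n .
\]
We show that $\max\Phi\le0$.

Let $\zeta_0$ (resp.\ $\zeta_1$) be the probability that the check of an unmarked (resp.\ marked) socket has another socket that is kept. Then
\[
\partial_{\theta_0}\Phi=\ell(1-\omega)y(\zeta_0-t_0),\qquad\partial_{\theta_1}\Phi=\ell\omega(\zeta_1-t_1).
\]
The second derivative in this list is nonpositive at $\theta_1=1$. For $\eta_0=y\theta_0\ge y$, the event that the other sockets are all unmarked and not kept gives
\[
\zeta_0\le1-\frac{(1-\eta_0)^n}{\Gamma_n(y)}\le1-\frac{(1-\eta_0)^n}{\Gamma_n(\eta_0)}=g(\eta_0)\le t_0 ,
\]
where the last step holds because $t$ is the largest fixed point. So the maximum is reached in $[0,1]^2$, and $\theta\cdot\nabla\Phi\le0$ at any maximizer in this square. The coefficients of $\chi_-$ are nonnegative, so after exchanging $\theta_0$ and $\theta_1$ if necessary we may assume $x_-\ge0$. By homogeneity of the last term of \eqref{eq:Phi},
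\[
\Phi\le\Phi-\frac L\ell\,\theta\cdot\nabla\Phi=\frac1{2k\Gamma_k(y)}\sum_\pm\,[\ell\chi_\pm(x_\pm)-Lx_\pm\chi_\pm'(x_\pm)].
\]
The minus term is nonpositive, because $x\chi_-'\ge2\chi_-\ge0$ for $x\ge0$ and $2L\ge\ell$. The plus term equals $(1+y+x_+)^k\Delta(w')$, with $w'=(1+y)/(1+y+x_+)$. It is nonpositive because $1\le w'\le(1+y)/(1-y)=w\le w_c$.
\end{proof}

\subsubsection{Entropic regime}

The last bound does not use the randomness of the code.

\begin{proposition}\label{prop:ent}
Let $1<q\le2$, and suppose that $w_+(q)$ exists and exceeds $w_c$. Let $s$ and $\phi$ be evaluated at $t_+(q)$. Every locally tree-like sequence of regular codes satisfies
\[
\limsup_{N\to\infty}\,-N^{-1}\ln P_{\C_N}(p)\le s\ln q-\phi .
\]
\end{proposition}

We first construct a tilted law for the erasures on the infinite regular factor tree.

{\it The wired measure.} For a finite set $\Lambda$ of bits, retain only the checks all of whose neighbors lie in $\Lambda$. Let $\mu_\Lambda$ be the law of the erasures in $\Lambda$ reweighted by $q^{D}$, with $D$ computed from these checks. Given the other bits, the odds that $v$ is erased are $qp/(1-p)$ if its column is in the span of the other erased columns, and $p/(1-p)$ otherwise. The first alternative is preserved by erasing more bits and by shrinking $\Lambda$. Holley's inequality~\cite{Holley} therefore gives the following comparison.

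\smallskip
\noindent(M) Let $\Lambda\subset\Lambda'$. Condition $\mu_{\Lambda'}$ on the erasures in a set $B$, and condition $\mu_\Lambda$ on a pattern in $B\cap\Lambda$ that contains at least these erasures. Then, on $\Lambda$, the first law is stochastically dominated by the second.
\smallskip

Give each bit $v$ independent uniform labels $\tau_v,U_v\in[0,1]$. To sample $\xi^\Lambda$ from $\mu_\Lambda$, visit the bits in order of increasing $\tau_v$. Erase $v$ if $U_v\le f^\Lambda_v$, where $f_v^\Lambda$ is its conditional erasure probability given the earlier decisions. By (M) and induction along the order, $f_v^\Lambda$ and $\xi^\Lambda$ decrease as $\Lambda$ grows. Call their limits $f_v$ and $\xi^\infty$.

{\it Cavity recursion.} A {\it bit branch} is a bit with $L$ check branches attached, or with none at the boundary. A {\it check branch} is a check with $n$ bit branches attached. Call a bit branch {\it open} if its root is erased and all its children are open. Call a check branch open if at least one child is open. By induction, a check branch is open exactly when the unit vector of its root lies in the span of its erased columns.

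The nullity of a finite tree rooted at a check is then the sum, over the checks, of $(J-1)_+$, where $J$ is the number of open children. If the root is a bit, one adds 1 when it is erased and its $\ell$ branches are open. We weight each branch by $q$ raised to its own part of this sum. If the children are open with probabilities $t_j$ or $\eta_j$, the parent is open with probability
\begin{equation}\label{eq:rec}
\eta=p\prod_{j=1}^Lt_j,\qquad t=1-\frac{\prod_{j=1}^n(1-\eta_j)}{Z(\eta_1,\dots,\eta_n)},\qquad
Z(\eta_1,\eta_2,\dots)=\E\,q^{(J-1)_+}=\frac{\prod_j(1+a\eta_j)+a\prod_j(1-\eta_j)}q .
\end{equation}
For balls this is the iteration $t\mapsto g(pt^L)$ started from $t=1$. It decreases to $t_+(q)$.

{\it The core.} Let $K$ be the largest stopping set in $\xi^\infty$, that is, the largest subset that meets no check exactly once. The corresponding sets $K^\Lambda$, defined with the retained checks, decrease with $\Lambda$ and contain $K\cap\Lambda$. Their limit is a stopping set inside $\xi^\infty$, so it equals $K$.

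In a finite tree, a bit is in $K^\Lambda$ when it is erased and all its branches are open. A check is adjacent to $K^\Lambda$ when at least two of its branches are open. In the limit, the weight of having $j$ open branches at a check is proportional to $\binom kj(w-1)^j$ for $j\ge1$, and to $q$ for $j=0$. Writing $\partial K$ for the checks adjacent to $K$, we get from \eqref{eq:s}
\begin{equation}\label{eq:core}
\P[\text{a given bit is in }K]-\frac\ell k\,\P[\text{a given check is in }\partial K]=\nu-\frac\ell k\,\frac{w^k-1-k(w-1)}{w^k+a}=s>0 .
\end{equation}

{\it The cost of the tilt.} Let $\KL(f\|p)$ be the relative entropy between two Bernoulli laws.

\begin{lemma}[Appendix~\ref{app:entropy}]\label{lem:entropy}
$\E\,\KL(f_v\|p)=s\ln q-\phi$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:ent}]
Let $\Lambda_r(v)$ be the set of bits within distance $2r$ of $v$. Modify the sampler by using at $v$ the threshold $f_v^{(r)}$, defined as the conditional erasure probability under $\mu_{\Lambda_r(v)}$ given the earlier decisions in $\Lambda_r(v)$. The decision at $v$ depends only on the bits reachable from $v$ by steps of length at most $2r$ along which $\tau$ decreases. This set is almost surely finite, since a given chain of $m$ bits is decreasing with probability $1/m!$.

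On the tree, (M) and induction over this finite set give $f_v^{(r)}\ge f_v$. They also give $f^{(r)}_v\le f_v^\Lambda$ on $\Lambda$, as soon as $2r$ exceeds the diameter of $\Lambda$. Hence $f_v^{(r)}\to f_v$, and the output converges almost surely to $\xi^\infty$ at each bit.

Run this rule on $\C_N$, with threshold $p$ at the bits whose neighborhood is not a tree. Let $Q$ be the law of the output and $\P_\xi$ the law of the channel. The chain rule given the labels $\tau$, followed by convexity, yields
\[
\KL(Q\|\P_\xi)\le N\,[\,\E\,\KL(f^{(r)}_v\|p)+o(1)],
\]
where the expectation is taken on the tree.

A round of peeling removes from a set of bits each member that is the only neighbor, in that set, of some check. Let $K_m$ be what remains of the erased set after $m$ rounds. For $\xi^\infty$ we have $K_m\downarrow K$. Fix $m$ so that the left-hand side of \eqref{eq:core}, with $K_m$ in place of $K$, exceeds $s/2$. The same then holds for the modified sampler for all large $r$.

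With probability close to one, membership in $K_m$ or $\partial K_m$ is decided by the labels in a bounded ball. Chebyshev's inequality thus shows that $|K_m|-|\partial K_m|\ge sN/4$ on $\C_N$ with $Q$-probability tending to 1. The columns in $K_m$ are supported on the rows in $\partial K_m$, so $D\ge|K_m|-|\partial K_m|$ and $Q[D\ge1]\to1$. Finally,
\[
\KL(Q\|\P_\xi)\ge-Q[D\ge1]\,\ln P_{\C_N}(p)-\ln2 .
\]
Let $N\to\infty$, then $r\to\infty$, and apply Lemma~\ref{lem:entropy}.
\end{proof}

\subsection{Proof of the theorems}

Let $p_e<p<p_c$, with $p=p_{q_*}(w_c)$. Suppose first that $(k,\ell,q_*)$ is not exceptional. By Lemma~\ref{lem:const}, $w_+(q_*)=w_c$, and $w_+(q)>w_c$ for $q>q_*$. Let $q\downarrow q_*$ in Proposition~\ref{prop:ent}. Then $s\to0$ and $\phi\to-E_s$, so that
\begin{equation}\label{eq:sp}
\limsup_{N\to\infty}\,-N^{-1}\ln P_{\C_N}(p)\le E_s(p)
\end{equation}
for every locally tree-like sequence. If $(k,\ell,q_*)$ is exceptional, then $E_s(p)>-\delta_m\ln p$. This proves Theorem~\ref{th:opt}.

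For Theorem~\ref{th:main} we show that w.h.p.\ $P_\C(p)\ge e^{-NE(p)-o(N)}$. The expected number of cycles of each fixed length is bounded, so \eqref{eq:sp} applies to random codes in probability.
\begin{itemize}
\item For $p_e<p<p_c$, combine \eqref{eq:dmin} with \eqref{eq:sp}. In the exceptional case \eqref{eq:dmin} suffices.
\item For $p\ge p_c$, use that $P_\C$ increases with $p$ and that $E_s(p_c)=0$.
\item For $p\le p_e$, use \eqref{eq:dmin} if the maximum in \eqref{eq:Ee} is reached at $\delta_m$. Otherwise, by \eqref{eq:q2}, it is reached at the weight corresponding to $w_+(2)$. By Lemma~\ref{lem:const}(iii), $(k,\ell,2)$ is then not exceptional. So $w_c>w_d(2)$, and $p\le p_2(w_c)$ gives $w_+(2)\le w_c$. Proposition~\ref{prop:en} applies.
\end{itemize}
This lower bound passes to the expurgated average, since $\P[\mathcal X_N]$ is bounded away from zero. Proposition~\ref{prop:upper} is the matching bound for the average. Choosing $\mathcal X_N$ with $\P[\mathcal X_N]\to1$ and applying Markov's inequality gives the matching bound for typical codes.\hfill$\square$

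\subsection{Phase diagram}

For an increasing event, $\ln\P_p/\ln p$ is nonincreasing in $p$~\cite[Theorem~2.38]{Grimmett}. Hence $E(p)/(-\ln p)$ is nonincreasing. By \eqref{eq:q2} it equals $\delta_m$ for $p\le p_{\rm RS}$. There is thus a value $p_y\in[p_{\rm RS},p_c)$ such that
\[
E(p)=-\delta_m\ln p\quad\text{if and only if}\quad p\le p_y .
\]
If $p_y<p_e$, all three regimes occur, and the entropic formula is exact on the whole interval $(p_e,p_c)$, as conjectured in~\cite{MoraRivoire}. If $p_y>p_e$, the energetic solution is never reached, and the conjecture fails on $(p_e,p_y)$.

Table~\ref{tab} gives an example of each case. For $(k,\ell)=(6,3)$ one has $z=0.5677$, and \eqref{eq:Es} gives $E_s(p_e)=0.0378$, whereas $-\delta_m\ln p_e=0.0239$.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(k,\ell)$&$\delta_m$&$p_{\rm RS}$&$p_y$&$p_e$&$p_c$\\\hline
$(4,3)$&0.1122&0.547&0.568&0.607&0.746\\\hline
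$(6,3)$&0.0227&0.338&0.382&0.349&0.488\\\hline
\end{tabular}
\caption{Numerical values of the thresholds for two regular ensembles.}\label{tab}
\end{table}

\subsection{Limit of random codes}

When $k,\ell\to\infty$ at fixed $R$, one has $z\to R$. Equations~\eqref{eq:Es} become $p=(1-R)/(1+aR)$ and $E_s=\KL(1-R\|p)$. This is the sphere-packing exponent, with $p_c=1-R$ and $p_e=(1-R)/(1+R)$. Theorem~\ref{th:opt} can thus be read as a sphere-packing bound for locally tree-like codes of fixed degrees.

\section{Other channels at low noise}\label{sec:bms}

Consider a binary-input symmetric memoryless channel with Bhattacharyya parameter $0<B\le p_{\rm RS}$. The ML error probability is at most $\sum_{d\ge1}\N(d)B^d$. By \eqref{eq:q2}, the expurgated average of this sum has exponent at least $-\delta_m\ln B$.

Conversely, decoding is no easier than deciding between two codewords at minimum distance $d$. By Chernoff's theorem this test has error probability $B^{d+o(d)}$, and Lemma~\ref{lem:wef} gives $d\le(\delta_m+o(1))N$ w.h.p. The typical and expurgated average exponents therefore both equal $-\delta_m\ln B$. For $(k,\ell)=(6,3)$ on the binary symmetric channel, this covers flip probabilities up to $0.029$.

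\section{Conclusion}

The ML error exponent of regular LDPC codes with $3\le\ell<k$ on the BEC is given by \eqref{eq:main}. Near the threshold, the cheapest way to cause an error is to erase a core with slightly more bits than checks. Its cost is computed on the tree, which is why no locally tree-like code can improve on a random one there. At the lowest noise, the cheapest way is to erase a codeword of minimum weight. For some degrees these two regimes are separated by a third, in which the union bound over heavier codewords is exact.

The disappearance of the cavity solution at $p_{\rm RS}$ does not signal a transition of the exponent. The cavity equations detect stationary points of $\Sigma(\omega)+\omega\ln p$, and at such noise levels the maximum is at the boundary $\omega=\delta_m$.

We have not treated irregular ensembles, nor the binary symmetric channel at high noise, where the monotonicity (M) is not available. We also do not know whether Theorem~\ref{th:opt} holds without the tree-like assumption.

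\appendix

\section{Interpolation}\label{app:interp}

We prove Lemma~\ref{lem:interp}. In state $(i,j)$, we draw $i$ groups and $j$ single vectors from the list, uniformly and without replacement.

\subsection{Negative moments}

Put $\bar b=1-b$ and $\eta=pt^L$. Keep each group with probability $p$ and each single with probability $\eta$. Let $G(i,j)$ be the logarithm of the mean of $b^{\rm nullity}$; its increments lie in $[-\ln2,0]$. Let $X$ be the fraction of unused vectors that lie in the span of the kept family, and let $\zeta$ be the mean of $X$ under the law reweighted by $b^{\rm nullity}$.

Let $m=\lceil\sqrt I\,\rceil$, and suppose that at least $m$ vectors are unused. The sum of a new group lies in the span if all its members do. With Jensen's inequality, this gives
\[
e^{G(i,j+1)-G(i,j)}=1-\bar b\eta\zeta,\qquad e^{G(i+1,j)-G(i,j)}\le1-\bar bp\zeta^\ell+O(1/m).
\]
H\"older's inequality gives $(1-\bar bp\zeta^\ell)^{1/\ell}(1-\bar bpt^\ell)^{L/\ell}+\bar bp\,\zeta t^L\le1$. Hence, with $c=-L\ln(1-\bar bpt^\ell)$,
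\[
G(i+1,j)-G(i,j)\le c+\ell\,[G(i,j+1)-G(i,j)]+O(1/m).
\]
Average this over $m$ consecutive values of $j$. By telescoping, $\ell[G(i,j+1)-G(i,j)]$ may then be replaced by $G(i,j+\ell)-G(i,j)$ at a cost $O(1/m)$. Thus the quantity
\[
\bar G(i)=\frac1m\sum_{u=0}^{m-1}G\big(i,\,\ell(I-m-i)+u\big),\qquad0\le i\le I-m,
\]
satisfies $\bar G(i+1)-\bar G(i)\le c+O(1/m)$. Its end values are $\bar G(0)=G(0,\ell I)+O(m)$ and $\bar G(I-m)=G(I,0)+O(m)$. Summing over $i$ proves (a).

\subsection{Mean nullity}

Fix a small $\epsilon>0$. At a cost $O(\epsilon I)$ on both sides of (b), we may assume $2\epsilon\le p\le1-\epsilon$. Binomial counts may be replaced by their means at a cost $O(\sqrt I)$. Put $I'=\lfloor pI\rfloor$, and let $F(i,j)$ be the mean nullity in state $(i,j)$ when everything drawn is kept. The increments
\[
\kappa(i,j)=F(i+1,j)-F(i,j),\qquad\zeta(i,j)=F(i,j+1)-F(i,j)
\]
are the probabilities that a new sum, or a new single, lies in the span. Both are nondecreasing in $i$ and $j$. We claim that, for $m=\lceil I^{2/3}\rceil$ and $\ell i+j\le\ell I'$,
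\begin{equation}\label{eq:pin}
\kappa(i,j)\le\zeta(i,j+2m)^\ell+o(1).
\end{equation}

Add further singles one at a time, and let $V_u$ be the span after $u$ of them. Let $X$ be the fraction of the vectors unused at stage $m$ that lie in $V_m$. Since $\zeta$ is monotone with values in $[0,1]$, some $u<m$ satisfies $\zeta(i,j+u+\ell)-\zeta(i,j+u)\le\ell/m$.

Draw a new group after stage $m$, and suppose its sum lies in $V_u$. Either all its members lie in $V_u\subset V_m$, or some member lies outside $V_u$ but in the span of $V_u$ and the other members. Therefore
\[
\kappa(i,j)\le\kappa(i,j+u)\le\E X^\ell+\ell^2/m .
\]
Between stages $m$ and $2m$, the nullity grows by at least $mX-o(m)$ with probability $1-o(1)$. A transposition of the list changes a nullity by at most 2. By the bounded differences inequality for permutations, the nullities at both stages are within $o(m)$ of their means with probability $1-o(1)$. The means differ by at most $m\,\zeta(i,j+2m)$. So $X\le\zeta(i,j+2m)+o(1)$ in probability, and \eqref{eq:pin} follows.

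On the domain $0\le i\le I'-\epsilon I$, $0\le j\le\ell(I'-i)$, define $t\in[0,1]$ by $j=\ell(I'-i)t^L$, and set
\[
\Psi(i,j)=F(i,j)-L(I'-i)t^\ell-\epsilon i .
\]
The function $L(I'-i)t^\ell$ has derivative $t$ in $j$ and derivative $t^\ell$ in $i$. Moreover $t$ changes by $o(1)$ over distances $o(I)$.

Let $(i,j)$ maximize $\Psi$, and put $m'=\lceil I^{3/4}\rceil$. If $(i,j+m')$ is in the domain, then
\[
(m'-2m)\,\zeta(i,j+2m)\le F(i,j+m')-F(i,j)\le m'(t+o(1)).
\]
If it is not, then $t=1-o(1)$. In both cases $\zeta(i,j+2m)\le t+o(1)$. If $i\ge1$, then \eqref{eq:pin} and $\kappa(i-1,j)\le\kappa(i,j)$ give $\Psi(i-1,j)-\Psi(i,j)\ge\epsilon-o(1)$, which contradicts maximality. So $i=0$, and $F(I',0)\le\max_j\Psi(0,j)+O(\epsilon I)$. Letting $\epsilon\to0$ proves (b).

\section{Relative entropy of the wired measure}\label{app:entropy}

We prove Lemma~\ref{lem:entropy}. Write $t=t_+(q)$ and $\eta=pt^L$.

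Disclose the state of each bit independently with probability $\tau$. Let $\pi^r_\tau$ be the law of the conditional probability that a check branch of depth $r$ is open. Its mean does not depend on $\tau$ and tends to $t$. By (M), $\pi_\tau^r$ decreases stochastically with $r$. Its Wasserstein distance to the limit $\pi_\tau$ is therefore the difference of the means, so the convergence is uniform in $\tau$. It follows that $\pi_\tau$ is continuous in $\tau$.

Let $\rho_\tau=(1-\tau)\delta_p+\tau\,\mathrm{Bernoulli}(p)$. Take independent variables $p_0\sim\rho_\tau$, $t_j\sim\pi_\tau$ and $\eta_j\sim\hat\pi_\tau$, where $\hat\pi_\tau$ is the law analogous to $\pi_\tau$ for bit branches. The recursion \eqref{eq:rec} and Bayes' rule give two identities:
\begin{enumerate}
\item[(R1)] $\hat\pi_\tau$ is the law of $p_0t_1\cdots t_L$;
\item[(R2)] $\pi_\tau$ is the law of $t'=1-\prod_{j\le n}(1-\eta_j)/Z'$ after reweighting by $Z'=Z(\eta_1,\dots,\eta_n)$.
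\end{enumerate}
Conditional probabilities are martingales in $\tau$, so $\rho_\tau$, $\pi_\tau$ and $\hat\pi_\tau$ increase in convex order. They are point masses at $\tau=0$ and Bernoulli laws at $\tau=1$.

Put $\Pi=t_1\cdots t_\ell$ and $\psi(x)=x\ln x$. Given $\tau_v=\tau$, the threshold $f_v$ has the law of $p(1+a\Pi)/(1+ap\Pi)$ after reweighting by $1+ap\Pi$. This holds for finite balls and passes to the limit. Hence
\[
\E\,\KL(f_v\|p)=\int_0^1\iota(\tau)\,d\tau,\qquad
\iota(\tau)=\frac{\E[\,p\,\psi(1+a\Pi)-\psi(1+ap\Pi)]}{1+a\eta t}.
\]
We show that $\iota$ is the derivative of the Bethe functional
\[
\mathcal B(\tau)=\frac{\E\,\psi(1+ap_0\Pi)}{1+a\eta t}+\frac\ell k\,\frac{\E\,\psi(Z(\eta_1,\dots,\eta_k))}{\E\,Z(\eta_1,\dots,\eta_k)}-\ell\,\frac{\E\,\psi(1+a\eta_1t_1)}{1+a\eta t}.
\]
The denominators do not depend on $\tau$. For $\tau<\tau'$, expand $\mathcal B(\tau')-\mathcal B(\tau)$ multilinearly in the increments $\delta\rho$, $\delta\pi$, $\delta\hat\pi$ of the three laws. Each increment has zero mass and zero mean. The linear terms are as follows.
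\begin{itemize}
\item The term in $\delta\rho$ is $(\tau'-\tau)\iota(\tau)$.
\item The terms in $\delta\pi$ cancel between the first and third parts, by (R1).
\item For $\delta\hat\pi$, use $Z(\eta_1,\dots,\eta_k)=Z'(1+a\eta_kt')$, which gives
\[
\psi(Z)=Z'\psi(1+a\eta_kt')+(1+a\eta_kt')\psi(Z').
\]
The second summand is affine in $\eta_k$ and contributes nothing. The first cancels the third part of $\mathcal B$, by (R2).
\end{itemize}

An increment $\delta$ in convex order satisfies $|\int\!f\,d\delta|\le\frac12\|f''\|_\infty\int x^2d\delta$ for smooth $f$. All our integrands are smooth on the unit cube. Applying this bound in two variables shows that the remaining terms are $O(\varepsilon^2)$, where $\varepsilon=\int x^2\,d(\delta\rho+\delta\pi+\delta\hat\pi)$. Over a partition of $[0,1]$ the numbers $\varepsilon$ sum to at most 3, and by continuity their maximum vanishes with the mesh. Therefore $\int_0^1\iota=\mathcal B(1)-\mathcal B(0)$.

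Clearly $\mathcal B(0)=\phi$. At $\tau=1$, the first and third parts sum to $-L\nu\ln q$. The second part is $(\ell/k)\ln q$ times the reweighted mean of $(J-1)_+$, which is $[k(w-1)w^n-w^k+1]/(w^k+a)$. By \eqref{eq:s}, $\mathcal B(1)=s\ln q$.\hfill$\square$

\section{Weight enumerator of a typical code}\label{app:wef}

We prove Lemma~\ref{lem:wef}. The estimate of $\E\N(d)$ follows from \eqref{eq:Sigma} and the local limit theorem. The remaining notation is local to this appendix.

\subsection{Positively correlated pairs}

The mean number of pairs of codewords with joint type $P=(P_{00},P_{01},P_{10},P_{11})$ is at most $e^{N\Sigma_2(P)+o(N)}$, where
\[
\Sigma_2(P)=-LH(P)+\frac\ell k\max H(Q).
\]
The maximum is over the laws $Q$ of pairs of even words of length $k$ with mean joint type $P$. Fix both marginals equal to $\omega$. Then $\Sigma_2=2\Sigma(\omega)$ at $P_{11}=\omega^2$, and $\Sigma_2=\Sigma(\omega)<2\Sigma(\omega)$ at $P_{11}=\omega$. We show that every stationary point in between is a strict local minimum. It follows that
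\begin{equation}\label{eq:second}
\Sigma_2<2\Sigma(\omega)\qquad\text{for }\omega^2<P_{11}\le\omega .
\end{equation}

For $\alpha,\beta\ge0$, write $S_j$, $C_j$, $T_j$ for $\sinh j\alpha$, $\cosh j\alpha$, $\tanh j\alpha$. Put $r=e^{-\beta}$, $y_j=r^j/C_j$, and
\[
u^{(j)}=(C_j+r^j,\;S_j,\;S_j,\;C_j-r^j).
\]
The law $Q$ proportional to the product of the weights $u^{(1)}$ over the $k$ sockets maximizes the entropy for its own type $P$. By Fourier transform on $\mathbb F_2^2$, the $n$-fold convolution of $u^{(1)}$ is proportional to $u^{(n)}$. So $P$ is proportional to the entrywise product $u^{(1)}u^{(n)}$, and its marginals equal $\omega$ when
\[
\frac1{1-2\omega}=\mathcal M:=\frac{1+T_1T_n+y_1y_n}{y_1+y_n}.
\]
Put $c=1/C_n$ and $W=y_n(\mathcal M-y_1)>0$. Differentiation gives
\begin{align*}
(y_1+y_n)\,\partial_\alpha\mathcal M&=T_1(1-y_1y_n)+T_n+nT_1c^2+(nT_n-T_1)W,\\
(y_1+y_n)\,\partial_\beta\mathcal M&=T_1T_n+1-y_1y_n+(n-1)W .
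\end{align*}
Both are positive. The level set is thus a curve with tangent $(-1,\lambda)$, where $\lambda=\partial_\alpha\mathcal M/\partial_\beta\mathcal M$. It runs from $\beta=0$, where $P$ is a product, to $\alpha=0$, where $P$ is diagonal. The mean of a minimal exponential family determines its parameters, so $P_{11}$ increases strictly along the curve.

By the envelope theorem,
\[
\frac{d\Sigma_2}{dP_{11}}=\Theta:=L\ln(1+Y)-\ln(1+X),\qquad X=\frac{1-r^2}{S_1^2},\qquad Y=\frac{1-r^{2n}}{S_n^2}.
\]
We must show that $\Theta$ has a positive derivative along the curve wherever $\Theta=0$ and $\alpha,\beta>0$.

With $g_j=2jr^{2j}/(1-r^{2j})$, the derivatives of $\ln X$ and $\ln Y$ along the curve are $2/T_1+\lambda g_1$ and $2n/T_n+\lambda g_n$. Put
\[
\sigma=\frac{nY}X=\sigma_1(1-\varepsilon),\qquad\sigma_1=\frac{n^2S_1^2}{S_n^2}\le1,\qquad1-\varepsilon=\frac1n\sum_{j=0}^{n-1}r^{2j}.
\]
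If $\Theta=0$, convexity in $j$ gives $X/Y=\sum_{j<L}(1+Y)^j\le\frac L2[1+(1+Y)^{L-1}]$. Since $L<n$,
\[
\frac{LY/(1+Y)}{X/(1+X)}=\frac{LY}X(1+Y)^{L-1}\ge2-\frac{LY}X>2-\sigma .
\]
So it suffices to prove $(2-\sigma)(2n/T_n+\lambda g_n)\ge2/T_1+\lambda g_1$, that is,
\begin{equation}\label{eq:goal}
\frac{\lambda T_n}{2n}\,[g_1-g_n-(1-\sigma)g_n]\le(1-\sigma)+1-\frac{T_n}{nT_1}.
\end{equation}

{\it Right-hand side.} We have $nS_1\le2\sinh(n\alpha/2)$ and $nT_1\ge2\tanh(n\alpha/2)$. Hence $\sigma_1\le2c/(1+c)\le(1+c)/2$ and $T_n/(nT_1)\le(1+c)/2$. As $1-\sigma=\varepsilon+(1-\varepsilon)(1-\sigma_1)$, the right-hand side of \eqref{eq:goal} is at least
\[
\varepsilon+(1-c)(1-\varepsilon/2).
\]

{\it Left-hand side.} We have
\[
g_1-g_n=\frac{g_n}n\sum_{j=0}^{n-1}r^{-2j}(1-r^{2j})\le\varepsilon\,g_nr^{-2(n-1)}\le\varepsilon\,[g_n+2(n-1)],
\]
the last step by convexity of $j\mapsto r^{-2j}$. Since $1-\sigma\ge\varepsilon$, the left-hand side is at most $\varepsilon\frac{n-1}n\lambda T_n$.

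Next, $nT_1c^2\le S_nc^2=T_nc$, and $y_1y_n\le r^{n-1}c\le(1-\varepsilon)c$ by the inequality of the means. Therefore
\[
\frac{n-1}n\lambda T_n\le\frac{T_1T_n+(n-1)W+(1-c^2)(1+c)}{T_1T_n+(n-1)W+1-c+\varepsilon c}\le\max\Big\{1,\ \frac{(1-c)(1+c)^2}{1-c+\varepsilon c}\Big\}.
\]
If the maximum is 1, then \eqref{eq:goal} holds. Otherwise write $\varepsilon=x(1-c)$. It remains to check that
\[
\frac{xc\,(2+c-x)}{1+xc}\le1-\frac{x(1-c)}2 .
\]
For $x\le2$, the left side is at most $c$, because $2x-x^2\le1$, and the right side is at least $c$. For $x>2$, the left side is at most $(2+c-x)_+$. The right side equals $1-\varepsilon/2>0$ and exceeds $2+c-x$ by $(1+c)(x/2-1)$. This proves \eqref{eq:second}.

\subsection{Second moment}

Let $\mathsf T$ be the limiting $2\times2$ transition matrix between the marks of two distinct sockets of a check, for a uniform even marked set. Its eigenvalues are 1 and the correlation coefficient $\gamma$ of the two marks. If $\omega$ corresponds to $w=e^u$ as in \eqref{eq:q2}, a direct computation gives $\gamma=\sinh u/\sinh nu\in(0,1/n]$. In particular $Ln\gamma^2<1$.

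By Bayes' rule, the pairs of weight-$d$ codewords with $i$ common ones contribute
\[
\P_1(i)\,\P_3(\ell i)/\P_2(\ell i)
\]
to $\E\N(d)^2/(\E\N(d))^2$. Here $\P_1$, $\P_2$, $\P_3$ are the laws of the intersection size of two independent uniform sets. For $\P_1$ these are sets of $d$ bits, for $\P_2$ sets of $\ell d$ sockets, and for $\P_3$ even sets of $\ell d$ sockets.

Put $v=\omega(1-\omega)$ and $\mathcal O=(i-d^2/N)/(v\sqrt N)$. The three laws obey Gaussian local limit theorems centered at $\mathcal O=0$, with variances $Nv^2$, $\ell Nv^2$ and $\ell Nv^2(1+n\gamma^2)$. For $\P_3$, apply the local limit theorem to the two weights and the intersection size in each check, which generate the lattice $2\mathbb Z\times2\mathbb Z\times\mathbb Z$. The centered overlap of a check is uncorrelated with the two weights and has variance $kv^2(1+n\gamma^2)$. For bounded $\mathcal O$, the contributions thus converge to the density
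\[
\frac1{\sqrt{2\pi(1+n\gamma^2)}}\exp\Big[-\frac{\mathcal O^2}2\,\frac{1-Ln\gamma^2}{1+n\gamma^2}\Big],
\]
whose integral is $(1-Ln\gamma^2)^{-1/2}$.

The second derivative of $\Sigma_2$ at the product type is $-(1-Ln\gamma^2)/[v^2(1+n\gamma^2)]<0$. The local limit theorem is uniform under small exponential tilts. For $0\le\mathcal O\le\epsilon\sqrt N$, each contribution is therefore $O(N^{-1/2}e^{-c_0\mathcal O^2})$ for some $c_0>0$. Larger values of $\mathcal O$ contribute an exponentially small amount, by \eqref{eq:second}.

Negative values are handled by Plotkin's argument. For every code,
\[
\sum_{\bx,\bx'}\Big(\bx\cdot\bx'-\frac{d^2}N\Big)=\Big\|\sum_\bx\Big(\bx-\frac dN\mathbf 1\Big)\Big\|^2\ge0,
\]
where the sums run over the codewords of weight $d$, viewed as real vectors. So the number of pairs with $\mathcal O\le-A$ is at most $A^{-1}\sum_{\bx,\bx'}\mathcal O_+$, whose mean is $O(A^{-1})(\E\N(d))^2$. Letting $A\to\infty$,
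\begin{equation}\label{eq:ratio}
\E\N(d)^2/(\E\N(d))^2\to(1-Ln\gamma^2)^{-1/2}.
\end{equation}

\subsection{Conditioning on short cycles}

We use the theorem of Robinson and Wormald in Janson's form~\cite[Theorem~1]{Janson}. Let $Z\ge0$ be a random variable and let $X_j$ be counts, all depending on $N$. Suppose that:
\begin{itemize}
\item the $X_j$ converge to independent Poisson variables of means $\lambda_j$;
\item under the law reweighted by $Z$, they converge to independent Poisson variables of means $\lambda_j(1+\delta_j)$, with $\delta_j>-1$;
\item $\E Z^2/(\E Z)^2\to\exp\sum_j\lambda_j\delta_j^2<\infty$.
\end{itemize}
Then $Z/\E Z$ converges in distribution to an almost surely positive limit.

Take $Z=\N(d)$, and let $X_j$ count the cycles through $j$ bits, so that $\lambda_j=(Ln)^j/2j$. The reweighted law is the planted model, which consists of two independent uniform matchings. The usual factorial moment count applies to it, and gives the weight $\lambda_j\prod_i\mathsf T(m_i,m_{i+1})$ to each cyclic sequence of marks $m_1,\dots,m_j$. The limits are therefore independent Poisson variables of means $\lambda_j\operatorname{tr}\mathsf T^j=\lambda_j(1+\gamma^j)$. Finally $\exp\sum_j\lambda_j\gamma^{2j}=(1-Ln\gamma^2)^{-1/2}$, which agrees with \eqref{eq:ratio}.\hfill$\square$

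\section{Position of the zero-entropy point}\label{app:const}

We prove Lemma~\ref{lem:const}. Write $w=e^u$, $U=nu$ and $U_c=n\ln w_c$. By \eqref{eq:Delta}, $w\le w_c$ if and only if
\[
k\le\ell\Big[\frac w{w-1}-\frac n{w^n-1}\Big].
\]
In particular $1-z\le\ell/k$. Since $w/(w-1)\ge1/u+1/2$,
\begin{equation}\label{eq:Uc}
U_c\ge U\quad\text{whenever}\quad n+1\le\ell\,[n\varphi(U)+1/2],\qquad\text{where }\varphi(U)=\frac1U-\frac1{e^U-1}.
\end{equation}
By \eqref{eq:dp}, $w>w_d(q)$ means $\mathcal R_a>L$, and
\[
\mathcal R_a=\frac{\sinh U}{n\sinh(U/n)}\cdot\frac{1+a+(1-a)\tanh(U/2)}{1+a+(1-a)\tanh(U/2n)} .
\]
This expression increases with $U$ and $n$ and decreases with $a$.

{\it Part (i).} There are three cases.
\begin{itemize}
\item Let $\ell\ge4$. Then $e^L-1\ge L\ell$, so $\varphi(L)\ge1/\ell$ and $U_c\ge L$. As $n\ge\ell$, at $w_c$ we have $\mathcal R_1\ge\sinh L/[\ell\sinh(L/\ell)]$. For $L=3$ this exceeds $3.04$. For $L\ge4$ it is at least $\sinh L/(L\sinh1)>L$.
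\item Let $\ell=3$ and $n\le10$. As $\varphi(2.4)>0.3168$, \eqref{eq:Uc} gives $U_c\ge2.4$. Then $\mathcal R_1\ge\sinh2.4/(3\sinh0.8)>2.05$.
\item Let $\ell=3$ and $n\ge11$. As $\varphi(2.14)>1/3$, we have $U_c\ge2.14$, and $\mathcal R_1>1.946$. For $a\le0.8$ the second factor of $\mathcal R_a$ exceeds $1.07$, so $\mathcal R_a>2$.
\end{itemize}

{\it Part (ii).} We have
\begin{equation}\label{eq:da}
-\partial_a\ln p_q(w_c)=\frac1{w_c+a}-\frac L{w_c^n+a}.
\end{equation}
By \eqref{eq:dp}, $\mathcal R_a\le(w^n+a)/(w+a)$, so \eqref{eq:da} is positive whenever (i) applies. If $\ell=3$ and $n\ge11$, then $w_c\le4/3$ and $w_c^n>8.49$. In that case \eqref{eq:da} exceeds $0.21$ for $a\le1$, and exceeds $0.25$ for $a\le0.8$.

{\it Part (iii).} Let $\ell=3$ and $n\ge11$. Then $z^n<0.118$ and $1-z>1.93/n$, so that $\nu=(1-z)(1-z^n)/(1+az^k)>1.5/n$. Using $dE_s/d\ln p=-a\nu/q$, we get for $a\ge0.8$
\[
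E_s\ge\frac{1.5\times0.25}n\int_0^{0.8}\frac{a\,da}{1+a}>\frac{0.079}n .
\]
Counting only the marked sets that meet each check 0 or 2 times gives
\[
\Sigma(\omega)\ge-2H(\omega)+\frac3k\Big[H\Big(\frac{k\omega}2\Big)+\frac{k\omega}2\ln\binom k2\Big]\ge\frac\omega2\Big[\ln(n^3\omega)-1-\frac{3k\omega}2\Big].
\]
This is positive at $\omega=3/n^3$, so $\delta_m<3/n^3$. Also $p_e\ge\tanh(U_c/2n)\ge1/n$. For $p\ge p_e$ it follows that
\[
-\delta_m\ln p\le\frac{3\ln n}{n^3}<\frac{0.06}n,
\]
which proves the first assertion.

For the second assertion it suffices to take $p=p_e$, since lowering $p$ favors small weights. The function $\Sigma(\omega)+\omega\ln p_e$ equals $-E_s(p_e)$ at the weight corresponding to $w_c$. Its only possible interior local maximum corresponds to $w_+(2)\ge w_c$, and has weight
\[
\omega_+\le p_e\le p_c=\frac{1-z}{(1-z^n)^2}<\frac4n .
\]
By \eqref{eq:dp}, $d\ln p_2/du\ge-0.028/u$ for $U\ge2.14$. This derivative is positive for $U\ge2.2$, where $\mathcal R_1>2.01$. For $w\ge w_c$, therefore,
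\[
\Sigma'(\omega)+\ln p_e=\ln\frac{p_2(w_c)}{p_2(w)}\le0.028\ln\frac{2.2}{2.14}<0.001 .
\]
The value at $\omega_+$ is thus at most $-0.079/n+0.004/n<\delta_m\ln p_e$. Hence the maximum in \eqref{eq:Ee} is reached at $\delta_m$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Gallager68} R.~G. Gallager. {\em Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{BargForney} A.~Barg and G.~D. Forney Jr. Random codes: minimum distances and error exponents. {\em IEEE Trans. Inform. Theory}, 48:2568--2573, 2002.

\bibitem{Gallager63} R.~G. Gallager. {\em Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{MillerBurshtein} G.~Miller and D.~Burshtein. Bounds on the maximum-likelihood decoding error probability of low-density parity-check codes. {\em IEEE Trans. Inform. Theory}, 47:2696--2710, 2001.

\bibitem{BurshteinMiller} D.~Burshtein and G.~Miller. Asymptotic enumeration methods for analyzing LDPC codes. {\em IEEE Trans. Inform. Theory}, 50:1115--1131, 2004.

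\bibitem{PaoliniLiva} E.~Paolini and G.~Liva. A lower bound on the error exponent of linear block codes over the erasure channel. arXiv:1901.06975.

\bibitem{Rathi} V.~Rathi. On the asymptotic weight and stopping set distribution of regular LDPC ensembles. {\em IEEE Trans. Inform. Theory}, 52:4212--4218, 2006.

\bibitem{BarakBurshtein} O.~Barak and D.~Burshtein. Lower bounds on the error rate of LDPC code ensembles. {\em IEEE Trans. Inform. Theory}, 53:4225--4236, 2007.

\bibitem{GoldenbergBurshtein} I.~Goldenberg and D.~Burshtein. Upper bound on error exponent of regular LDPC codes transmitted over the BEC. arXiv:0803.2460.

\bibitem{Maxwell} C.~M\'easson, A.~Montanari, and R.~Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. {\em IEEE Trans. Inform. Theory}, 54:5277--5307, 2008.

\bibitem{Skantzos} N.~S. Skantzos, J.~van Mourik, D.~Saad, and Y.~Kabashima. Average and reliability error exponents in low-density parity-check codes. {\em J. Phys. A}, 36:11131--11141, 2003.

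\bibitem{MoraRivoire} T.~Mora and O.~Rivoire. Statistical mechanics of error exponents for error-correcting codes. {\em Phys. Rev. E}, 74:056110, 2006. cond-mat/0606696.

\bibitem{FranzLeone} S.~Franz and M.~Leone. Replica bounds for optimization problems and diluted spin systems. {\em J. Stat. Phys.}, 111:535--564, 2003.

\bibitem{Montanari05} A.~Montanari. Tight bounds for LDPC and LDGM codes under MAP decoding. {\em IEEE Trans. Inform. Theory}, 51:3221--3246, 2005.

\bibitem{Salez} J.~Salez. The interpolation method for random graphs with prescribed degrees. {\em Combin. Probab. Comput.}, 25:436--447, 2016.

\bibitem{Rank} A.~Coja-Oghlan, A.~A. Erg\"ur, P.~Gao, S.~Hetterich, and M.~Rolvien. The rank of sparse random matrices. arXiv:1906.05757.

\bibitem{HJL} O.~H\"aggstr\"om, J.~Jonasson, and R.~Lyons. Coupling and Bernoullicity in random-cluster and Potts models. {\em Bernoulli}, 8:275--294, 2002.

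\bibitem{AustinPodder} T.~Austin and M.~Podder. Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees. arXiv:1705.03589.

\bibitem{Holley} R.~Holley. Remarks on the FKG inequalities. {\em Comm. Math. Phys.}, 36:227--231, 1974.

\bibitem{Grimmett} G.~Grimmett. {\em Percolation}. Springer, second edition, 1999.

\bibitem{Janson} S.~Janson. Random regular graphs: asymptotic distributions and contiguity. {\em Combin. Probab. Comput.}, 4:369--405, 1995.

\end{thebibliography}

\end{document}
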